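\documentclass[a4paper,10pt]{article}
\usepackage[hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fa}{\mathfrak a}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Compound channels at rational average error: the $\epsilon$-capacity need not exist and has no convergent multi-letter formula}
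\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
Consider a compound memoryless channel with finite alphabets and finitely many states, the state being unknown to both terminals. Let $N(n,\epsilon)$ be the largest size of a code of length $n$ with average error at most $\epsilon$ in every state. It is known that $\frac1n\log N(n,\epsilon)$ converges when $\epsilon$ is irrational. We show that for every rational $\epsilon\in(0,1)$ it fails to converge on a nonempty open set of channels. We also show that, at each such $\epsilon$, no algorithm produces for every channel with rational entries a sequence converging to the lower limit, to the upper limit, or to any number between them. This excludes general computable single-letter formulas as well as regularized ones. The proofs construct channels, with many states and large alphabets, whose good blocklengths are determined by the finite quotients of a group with Kazhdan's property (T).

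\section{Introduction}
In the compound model, sender and receiver know only a set $\{W_s\}_{s\in S}$ containing the channel that connects them, and one code has to serve all of its members. For vanishing error, and for any fixed bound on the maximal error, the capacity is $\max_P\min_s I(P,W_s)$ \cite{CK}. A fixed bound $\epsilon$ on the average error leads to a different problem, because different messages can be sacrificed in different states. Ahlswede \cite{A68} found that the strong converse then fails. Ahlswede and Wolfowitz \cite{AW} showed that for finite $S$ the sequence
\begin{equation}\label{seq}
\tfrac1n\log N(n,\epsilon)
\end{equation}
converges for all but finitely many $\epsilon$, and that its limit is a step function of $\epsilon$. The exceptional values are rational. Their result leaves open what happens at these values; see also \cite{A06}.

Boche, Jan\ss en and Saeedinaeeni \cite{BJS} obtain multi-letter capacity regions of compound quantum broadcast channels for vanishing error. In their introduction and conclusion they single out the $\epsilon$-capacity under the average error criterion as an open problem, and recall Ahlswede's request for a recursive formula. They refer to \cite{BSP} for the fact that this capacity is not a computable function of the real variable $\epsilon$. Such a conclusion already follows from a jump at a computable point. It leaves room for a formula, perhaps a multi-letter one, at each fixed error level such as $\epsilon=1/2$.

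We show that at every rational error level the limit of (\ref{seq}) can fail to exist (Theorem \ref{thm:limit}). The examples form an open set, so they include channels with strictly positive transition probabilities. We then show that neither the lower nor the upper limit is given by a general formula that is the limit of a computable sequence (Theorem \ref{thm:formula}). Both statements carry over to classical-quantum channels, which contain the classical ones.

The construction has three layers. At an exceptional $\epsilon$, the sacrificed messages use up the error budget except for an exponentially small remainder. Confusions between different states turn this remainder into linear constraints on the joint type of every pair of codewords. We choose the constraints so that a large code must encode two almost commuting, expanding actions of a Kazhdan group on the $n$ channel uses. Such actions exist only if $n$ is close to the order of a finite quotient of the group.

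The last layer rests on ideas of Kun \cite{Kun} and Kun and Thom \cite{KT}, who showed that clusters of almost automorphisms of an expanding approximate action of a Kazhdan group form a finite group. Alekseev and Thom \cite{AT} used related arguments to distinguish ultraproducts of symmetric groups. We need an effective version with a bound on the order, and prove it in full. The first layer generalizes the idea of Ahlswede's example \cite{A68}, and our codes use the distance amplification of \cite{ABNNR}.

Two other lines of work are related. Testing permutations leads to undecidable problems \cite{BCLV}, and uncomputability results for memoryless channels have recently appeared, for instance for the quantum capacity \cite{Q}. That capacity is still the limit of a computable multi-letter expression, which is the property excluded here. Further, \cite{BJS} report from \cite[Remark 13]{BSP} that optimistic and pessimistic $\epsilon$-capacities can differ. We know that remark only through their account. These terms have several definitions \cite{A06}, which at a jump are sensitive to whether error $\epsilon+o(1)$ is tolerated. Here the same bound $\epsilon$ is imposed at every blocklength, and we know of no earlier finite compound channel for which (\ref{seq}) diverges.

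Section \ref{sec:not} fixes notation and Section \ref{sec:main} states the results. The channel and its codes are constructed in Section \ref{sec:direct}, and the converse is proved in Section \ref{sec:outer}. In Section \ref{sec:cap} we choose the groups and deduce the main theorems. Appendix \ref{app:aux} states the results we cite, and Appendix \ref{app:T} treats approximate actions.

\section{Notation and conventions}\label{sec:not}
All alphabets and state sets are finite. We write $[n]:=\{1,\dots,n\}$, and $\log$ has base two. The density of $T\subset[n]$ is $|T|/n$. For two words of length $n$, or two maps on $[n]$, $d(\cdot,\cdot)$ is the fraction of positions where they differ. For $u,u'\in\{\pm1\}^n$ we put
\[
\langle u,u'\rangle:=\frac1n\sum_iu_iu_i'=1-2d(u,u').
\]
A compound channel is \emph{rational} if all its transition probabilities are. Neighbourhoods of a compound channel are taken entrywise, with alphabets and state set fixed. Rings are associative and unital. $E_5(A)$ is the group generated by the elementary $5\times5$ matrices over a ring $A$.

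\section{Basic definitions and main results}\label{sec:main}
Let $\cW=\{W_s\}_{s\in S}$ be a family of channels from $\cA$ to $\cY$.

\begin{definition}[Codes]
An $(n,M)$ code consists of words $\mathbf a_1,\dots,\mathbf a_M\in\cA^n$ and a possibly randomized decoder $D(m|\mathbf y)$. Neither depends on $s$. Its average error in state $s$ is
\[
\overline e_s:=1-\frac1M\sum_{m,\mathbf y}W_s^{\otimes n}(\mathbf y|\mathbf a_m)D(m|\mathbf y).
\]
For $\epsilon\in(0,1)$, $N(n,\epsilon,\cW)$ is the largest $M$ for which some $(n,M)$ code has $\max_s\overline e_s\le\epsilon$.
\end{definition}

\begin{definition}[$\epsilon$-capacities]
We set
\[
\underline C_\epsilon[\cW]:=\liminf_{n\to\infty}\tfrac1n\log N(n,\epsilon,\cW),\qquad
\overline C_\epsilon[\cW]:=\limsup_{n\to\infty}\tfrac1n\log N(n,\epsilon,\cW),
\]
and say that the $\epsilon$-capacity exists if the two agree.
\end{definition}

\begin{theorem}\label{thm:limit}
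For every rational $\epsilon\in(0,1)$ there are finite sets $S,\cA,\cY$ and a nonempty open set of compound channels on them with $\underline C_\epsilon[\cW]<\overline C_\epsilon[\cW]$. Thus, for $\epsilon\in(0,1)$, the $\epsilon$-capacity exists for all finite compound channels if and only if $\epsilon$ is irrational.
\end{theorem}

\begin{theorem}\label{thm:formula}
Let $\epsilon\in(0,1)$ be rational. Let $\Psi$ be a computable map assigning a rational number $\Psi(\cW,l)$ to each rational finite compound channel $\cW$, of any size, and each $l\in\mathbb N$. Then there is such a $\cW$ for which $\Psi(\cW,l)$ does not converge to a point of $[\underline C_\epsilon[\cW],\overline C_\epsilon[\cW]]$ as $l\to\infty$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:formula} covers every convergent regularization $\lim_l\frac1lf_l(\cW)$ of uniformly computable quantities. It also covers suprema of entropic expressions over all $l$ and all finite auxiliary alphabets, the form of the results in \cite{BJS}. Such a supremum is the limit of the running maxima over an enumeration of rational distributions.
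\end{remark}

Both theorems come from one construction, whose input is the following.

\begin{definition}[Presentation pairs]
A presentation pair consists of finite presentations $\Gamma=\langle\Sigma\,|\,\cR\rangle$ and $\Lambda=\langle\Sigma'\,|\,\cR'\rangle$ with $\emptyset\ne\Sigma\subset\Sigma'$ and $\cR\subset\cR'$, where $\Gamma$ has property (T). A finite quotient of $\Lambda$ is \emph{admissible} if it is generated by the image of $\Sigma$.
\end{definition}

\begin{theorem}\label{thm:main}
From a rational $\epsilon\in(0,1)$ and a presentation pair one can compute a rational finite compound channel $\cW$ and rationals $R_-<R_+$ such that the following holds for all $\cW'$ in a neighbourhood of $\cW$ and all sufficiently large $n$.
\begin{enumerate}
\item If $n$ is the order of an admissible group, then $\log N(n,\epsilon,\cW')\ge nR_+$.
\item If no admissible group has order in $[0.9n,1.1n]$, then $\log N(n,\epsilon,\cW')\le nR_-$.
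\end{enumerate}
\end{theorem}

\section{Coding for the compound channel}\label{sec:direct}
In this section we define the channel of Theorem \ref{thm:main} and prove the first assertion. Fix $\epsilon=a/b$, with integers $0<a<b$, and a presentation pair. We begin with the preliminary results that determine the parameters.

Let $\mathsf F$ be the free group with one \emph{left letter} for each element of $\Sigma$ and one \emph{right letter} for each element of $\Sigma'$. Let $\cR^*\subset\mathsf F$ consist of the words $\cR$ in left letters, the words $\cR'$ in right letters, and the commutators of a left and a right letter. Given $r\in\mathbb N$, let $B_L$ be the ball of radius $r$ in the subgroup generated by the left letters. Define $B_R$ in the same way from the right letters that belong to $\Sigma$.

\begin{lemma}\label{lem:T}
One can compute a rational $\theta\in(0,1)$ and, for each $r$, a rational $\eta>0$ with the following property. Suppose that $\mathsf F$ acts on $[n]$ and that
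\begin{enumerate}
\item each word of $\cR^*$ moves at most $\eta n$ points,
\item $B_LT$ and $B_RT$ have density at least $1-\theta$ whenever $T\subset[n]$ has density at least $1/2$.
\end{enumerate}
Then some admissible group has order in $[0.9n,1.1n]$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:T}.
\end{proof}

\subsection{Consistent sets}
Take $\Delta$ and $\kappa$ from Lemma \ref{lem:ozawa}, and fix $r$ with $10(1-\kappa)^{2r}\le\theta/2$. Let $B$ be a ball around $1$ in $\mathsf F$ containing $B_L$, $B_R$ and $\cR^*$. Define the alphabet
\[
\cX:=\{x:B\to\{\pm1\}^3\ :\ x(w)=x(1)\text{ for all }w\in\cR^*\}.
\]
For $\bx\in\cX^n$, $g\in B$ and $\mu\in[3]$, the \emph{track} $\bx^\mu_g\in\{\pm1\}^n$ lists the $\mu$-th components of $x_1(g),\dots,x_n(g)$.

\begin{definition}
A set $\cC\subset\cX^n$ is $\gamma$-consistent if all distinct $\bx,\tilde\bx\in\cC$ satisfy the following.
\begin{itemize}
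\item[(C1)] $(\bx^1_1,\bx^2_1)\ne(\tilde\bx^1_1,\tilde\bx^2_1)$ and $(\bx^2_1,\bx^3_1)\ne(\tilde\bx^2_1,\tilde\bx^3_1)$.
\item[(C2)] $|\langle\bx^\mu_{gh},\tilde\bx^\nu_h\rangle-\langle\bx^\mu_g,\tilde\bx^\nu_1\rangle|\le\gamma$ whenever $g,h,gh\in B$ and $\mu,\nu\in[3]$.
\item[(C3)] The restrictions of $x_i$ and $\tilde x_i$ to $B_L$ differ for at least $(1-\theta/2-\gamma)n$ positions $i$. The same holds for $B_R$.
\end{itemize}
\end{definition}
We call the two pairs of tracks in (C1) the \emph{projections} of $\bx$.

\begin{lemma}\label{lem:exist}
If $n$ is large and is the order of an admissible group $G$, there is a $0$-consistent set of $4^n$ words.
\end{lemma}
\begin{proof}
For independent uniform $n\times n$ matrices $P_1,P_2$ over $\F_2$, consider the linear code
\[
\{(z^1,z^2,P_1z^1+P_2z^2):z^1,z^2\in\F_2^n\}\subset(\F_2^3)^n.
\]
At most $2^{0.77n}$ words have at most $n/10$ nonzero positions, and each nonzero one lies in the code with probability at most $2^{-n}$. Also, $P_1$ is invertible with probability above $1/4$. Fix a code with $P_1$ invertible and distance at least $n/10$, and identify $\F_2$ with $\{\pm1\}$.

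Identify $[n]$ with $G$. Let a left letter $s$ act by $i\mapsto si$ and a right letter $t$ by $i\mapsto it^{-1}$. Then $\cR^*$ acts trivially. To a codeword $z$ assign the word $\bx$ with $x_i(g):=z_{g\cdot i}$. Condition (C1) holds because $P_1$ is invertible. Condition (C2) follows by substituting $h\cdot i$ for $i$ in the second inner product.

For (C3), let two codewords differ on a set $T_1$ of density $\tau_1\ge1/10$, and let the complement $T_2$ of $B_LT_1$ have density $\tau_2$. The action of $\Gamma$ by left letters is transitive, so $1-\Delta$ has norm at most $1-\kappa$ on functions of mean zero. Since $(1-\Delta)^r1_{T_1}$ is orthogonal to $1_{T_2}$, we get $\tau_1\tau_2\le(1-\kappa)^r\sqrt{\tau_1\tau_2}$. Hence $\tau_2\le\theta/2$. The argument for $B_R$ is the same.
\end{proof}

The converse to this lemma is the main step of Section \ref{sec:outer}, where it is proved.

\begin{lemma}\label{lem:rigid}
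One can compute a rational $\gamma\in(0,1/4)$ such that the following holds for large $n$. If $\cX^n$ contains a $\gamma$-consistent set of at least $2^{(2-\gamma)n}$ words, then some admissible group has order in $[0.9n,1.1n]$.
\end{lemma}

\subsection{The channel}
Conditions (C2) and (C3) form a finite list of \emph{tests}
\begin{equation}\label{tests}
\sum_{i=1}^n\varphi_j(x_i,\tilde x_i)\ge-\gamma n,
\end{equation}
where the functions $\varphi_j:\cX^2\to\mathbb Q\cap[-2,2]$ do not depend on $\gamma$. Take $\gamma$ from Lemma \ref{lem:rigid}. Choose an integer $\beta$ such that every $\beta\varphi_j$ is integer valued and $2^{\beta\gamma}\ge400|\cX|$. Put
\[
p_j(x,\tilde x):=2^{-\beta(3+\varphi_j(x,\tilde x))}\le1/|\cX|.
\]
The \emph{inner channels} $V_v$ have input alphabet $\cX$ and are of two kinds.
\begin{itemize}
\item Two \emph{projection states} output components $1,2$, respectively $2,3$, of $x(1)$ without noise.
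\item Each test $j$ has two states. In the first, input $x$ gives output $(j,x,\tilde x)$ with probability $p_j(x,\tilde x)$ for each $\tilde x$, and $(j,x,*)$ with the remaining probability. In the second, input $\tilde x$ gives $(j,x,\tilde x)$ with probability $p_j(x,\tilde x)$ for each $x$, and $(j,*,\tilde x)$ otherwise.
\end{itemize}
Distinct inner states have disjoint sets of outputs unless they belong to the same test.

Next put $Q:=2^{3\beta-5}$, $K:=Q^b$ and $K_0:=Q^{b-1}$. Let $I$ range over the $b$ cyclic intervals of length $b-a$ in $\Z/b\Z$. The \emph{switch} $U_I$ is the deterministic channel on $(\Z/b\Z)\times[K]$ given by
\[
U_I(t,k):=\begin{cases}k,&\text{if }t\in I\text{ or }k\le K_0,\\1,&\text{otherwise.}\end{cases}
\]
We call $t$ the \emph{branch}. The compound channel and the two rates are
\[
\cW:=\{U_I\otimes V_v\}_{(I,v)},\qquad R_+:=2+\log K-\gamma/4,\qquad R_-:=2+\log K-\gamma/2.
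\]
As before, $S$ denotes the set of all states $(I,v)$.

\subsection{Codes at admissible blocklengths}
\begin{lemma}\label{lem:direct}
The first assertion of Theorem \ref{thm:main} holds.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that Hamming balls of radius $\delta n$ in $[K]^n$ have at most $2^{\gamma n/20}$ elements. Call a set of words separated if any two differ in more than $\delta n$ positions. Greedy selection gives
\begin{itemize}
\item a subset $\cC$ of the set in Lemma \ref{lem:exist}, of size at least $\frac124^n2^{-\gamma n/20}$, both of whose projections are separated;
\item a separated set $\cK_0\subset[K_0]^n$ of size $L\ge K_0^n2^{-\gamma n/20}$;
\item a separated set $\cK_1\subset([K]\setminus[K_0])^n$ of size at least $(K-K_0)^n2^{-\gamma n/20}\ge K^n2^{-\gamma n/10}$.
\end{itemize}
The last inequality uses $-\log(1-1/Q)\le2/Q\le\gamma/20$. Discard fewer than $b$ words of $\cK_1$ and split the rest into equal parts indexed by $t\in\Z/b\Z$.

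A \emph{private} message is a pair $(\mathbf k,\bx)\in\cK_1\times\cC$. It is sent with the constant branch $t$ of the part containing $\mathbf k$. A \emph{shared} message is a word $\mathbf k\in\cK_0$, sent with an arbitrary branch and an arbitrary inner word. For large $n$ the number $M$ of messages satisfies $2^{nR_+}\le M\le(4K)^n$.

A message is \emph{served} by the state $(I,v)$ if it is shared, or private with branch in $I$. The switch then reproduces $\mathbf k$. Each state serves exactly
\begin{equation}\label{served}
(1-\epsilon)(M-L)+L=(1-\epsilon)M+\epsilon L
\end{equation}
messages. The decoder maximizes the likelihood under $\cW'$ over all pairs $(m,s)$ in which $s$ serves $m$, and outputs $m$. For such a pair the error probability is at most the sum, over all such pairs $(\tilde m,\tilde s)$ with $\tilde m\ne m$, of the Bhattacharyya products
\begin{equation}\label{bhat}
\prod_{i=1}^n\ \sum_y\sqrt{W'_s(y|a_{m,i})\,W'_{\tilde s}(y|a_{\tilde m,i})}.
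\end{equation}

First let $\cW'=\cW$. If the words $\mathbf k$ differ, more than $\delta n$ factors in (\ref{bhat}) vanish. Otherwise both messages are private, with distinct $\bx,\tilde\bx\in\cC$. More than $\delta n$ factors again vanish, unless the inner states are the two different states of one test $j$. In that case all factors are positive and, up to exchanging $\bx$ and $\tilde\bx$, the product is $\prod_ip_j(x_i,\tilde x_i)\le2^{-3\beta n}$.

For $\cW'$ close enough to $\cW$, each vanishing factor becomes at most $(4K)^{-2/\delta}$ and each positive factor grows by a factor of at most $2^{1/4}$. No factor exceeds one. In any state, the sum of the error probabilities of the served messages is therefore at most
\[
|S|M^2(4K)^{-2n}+|S|K^n16^n2^{-3\beta n}2^{n/4}\le|S|\big(1+K_0^n2^{-3n/4}\big).
\]
This is less than $\epsilon L$ for large $n$. By (\ref{served}), the average error is at most $\epsilon$.
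\end{proof}

\section{Outer bounds for the code size}\label{sec:outer}
We first reduce the converse to Lemma \ref{lem:rigid} and then prove that lemma.

\begin{proposition}\label{prop:outer}
The second assertion of Theorem \ref{thm:main} holds.
\end{proposition}
\begin{proof}
Assume $\frac12W_s\le W'_s\le W_s+1/|\cY|$ entrywise for all $s$. Consider a code for $\cW'$ with average error at most $\epsilon$ and $M>2^{nR_-}\ge K^n$ messages.

Call position $i$ of a codeword \emph{large} if $k_i>K_0$. Let $t(m)$ be a most frequent branch among the large positions of codeword $m$, with ties broken arbitrarily. Suppose $t(m)\notin I$ and there are $n_1$ large positions. Then $U_I$ passes at most $(1-1/b)n_1$ of them. Once we specify which positions are small, passed and blocked, the number of possible outputs of the switch is at most
\[
K_0^{n-n_1}K^{(1-1/b)n_1}=K_0^n.
\]
So the messages with $t(m)\notin I$ fall into at most $(3|\cX|K_0)^n$ classes with equal switch output and equal inner word. Within a class, the output distributions of $\cW'$ in state $(I,v)$ are dominated by one measure of mass at most $2^n$. The success probabilities of all these messages thus sum to at most
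\[
Z:=(6|\cX|K_0)^n.
\]

Let $M_I$ be the number of messages with $t(m)\in I$, and let $\ell_{I,v}$ be the sum of their error probabilities in state $(I,v)$. We have shown that
\[
(1-\epsilon)M\le M_I-\ell_{I,v}+Z.
\]
Each branch lies in $b-a$ intervals, so $\sum_IM_I=b(1-\epsilon)M$. Summing over $I$ cancels the main terms exactly and leaves $\sum_I\ell_{I,v}\le bZ$ for every $v$.

Fix $I$ with $M_I\ge M/b$. For $t(m)\in I$, let $\err(m)$ be the sum over $v$ of the error probability of $m$ in state $(I,v)$. These numbers sum to at most $|S|Z$. By Markov's inequality, for large $n$ at least $M/(2b)$ messages satisfy
\begin{equation}\label{err}
\err(m)\le\frac{2b|S|Z}{M}\le2b|S|\big(192|\cX|2^{-3\beta}\big)^n<\tfrac12\,2^{-n}2^{-\beta(3-\gamma)n}.
\end{equation}
At least $M/(2bK^n)\ge2^{(2-\gamma)n}$ of them have the same output under $U_I$. Let $m\ne\tilde m$ be two of these, with inner words $\bx,\tilde\bx$. The decoder does not depend on the state, so for all $v,\tilde v$
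\[
\err(m)+\err(\tilde m)\ge2^{-n}\sum_{\mathbf y}\min\{V_v^{\otimes n}(\mathbf y|\bx),V_{\tilde v}^{\otimes n}(\mathbf y|\tilde\bx)\}.
\]
If (C1) failed, the sum would equal one for a projection state $v=\tilde v$, contradicting (\ref{err}). For the two states of test $j$ the sum equals $\prod_ip_j(x_i,\tilde x_i)$, so (\ref{err}) gives (\ref{tests}). The inner words are therefore distinct and form a $\gamma$-consistent set, and Lemma \ref{lem:rigid} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Put $\alpha:=\sqrt\gamma$. The constants in $O(\cdot)$ can be computed from $B$ and do not depend on $\gamma$ or $n$. Let $\cC$ be the given set, and let $U$ be uniform on $\{\pm1\}^n$.

\emph{Step 1: the tracks as functions on the cube.} By (C1), each value of a track $\bx_1^\mu$ is taken by at most $2^n$ words of $\cC$. The set $\cU$ of values of $\bx^1_1$ taken at least twice thus has size at least $2^{(1-\gamma)n}-1\ge2^{(1-2\gamma)n}$. Lemma \ref{lem:conc} gives $\E\,d(U,\cU)\le\alpha$.

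For each value in $\cU$ fix one \emph{reference word} of $\cC$ taking it. For each $u\in\{\pm1\}^n$ choose a nearest point of $\cU$, let $\bx$ be its reference word, and set $f_g(u):=\bx^1_g$. Then $\E\,d(f_1(U),U)\le\alpha$. Moreover, for $g,h,gh\in B$ and all $u,u'$,
\begin{equation}\label{pair}
|\langle f_{gh}(u),f_h(u')\rangle-\langle f_g(u),f_1(u')\rangle|\le2\gamma.
\end{equation}
For distinct reference words this is (C2). If both equal $\bx$, take a second word $\tilde\bx\in\cC$ with $\tilde\bx^1_1=\bx^1_1$. Condition (C2) with $g=1$ gives $d(\bx^1_h,\tilde\bx^1_h)\le\gamma/2$, and (\ref{pair}) follows from (C2) for $\bx,\tilde\bx$.

\emph{Step 2: each $f_h$ is close to a signed permutation.} For any uniform $U'$ coupled with $U$, (\ref{pair}) gives
\begin{equation}\label{iso}
\E\langle f_h(U),f_h(U')\rangle=\E\langle U,U'\rangle+O(\alpha).
\end{equation}
Let the pairs $(U_i,U_i')$ be independent with correlation $-1/2$. A Boolean function $f$ with Fourier weight $w_k$ in degree $k$ satisfies
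\[
\E f(U)f(U')=\sum_k(-\tfrac12)^kw_k\ge-\tfrac12+\tfrac38(1-w_1).
\]
By (\ref{iso}), the average of $1-w_1$ over the $n$ coordinates of $f_h$ is $O(\alpha)$. Lemma \ref{lem:fkn} yields a map $\sigma_h:[n]\to[n]$ and signs $c_{h,i}$ such that, with $(P_hu)_i:=c_{h,i}u_{\sigma_h(i)}$,
\begin{equation}\label{close}
\E\,d(f_h(U),P_hU)=O(\alpha).
\end{equation}
Now let $U'$ equal $U$ on the image of $\sigma_h$ and $-U$ elsewhere. Then $P_hU'=P_hU$, so the left side of (\ref{iso}) is $1-O(\alpha)$. Hence the image of $\sigma_h$ has density $1-O(\alpha)$. After changing $O(\alpha)n$ values we may assume that $\sigma_h$ is a permutation. For $h=1$ and for $h\in\cR^*$ we have $f_h=f_1$, and we take $P_h$ to be the identity.

\emph{Step 3: the relations.} Apply (\ref{pair}) to $U$ and $U'=P_gU$. The second inner product has mean $1-O(\alpha)$, so by (\ref{close})
\[
\E\langle P_{gh}U,P_hP_gU\rangle\ge1-O(\alpha).
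\]
Position $i$ contributes to this mean only if $\sigma_{gh}(i)=\sigma_g\sigma_h(i)$. Thus $d(\sigma_{gh},\sigma_g\sigma_h)=O(\alpha)$. Let $\mathsf F$ act on $[n]$ with each letter $s$ acting as $\sigma_s$. By induction on the length, $g\in B$ acts within distance $O(\alpha)$ of $\sigma_g$. In particular, each word of $\cR^*$ moves $O(\alpha)n$ points. Replace $\sigma_g$ by the action of $g$, keeping the signs. This preserves (\ref{close}).

\emph{Step 4: all three components.} By Markov's inequality, at least half of all $u$ satisfy $d(f_h(u),P_hu)=O(\alpha)$ for all $h\in B$. Call them good. By Lemma \ref{lem:conc}, at most $2^{(1-4\gamma)n}$ vectors are at distance more than $3\alpha$ from the good ones. Remove from $\cC$ the reference words and all words for which some $\bx_1^\mu$ is such a vector. For large $n$ the remaining set $\cC'$ has size at least
\[
2^{(2-\gamma)n}-2^n-3\cdot2^{(2-4\gamma)n}>2^{3n/2}.
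\]
For $\bx\in\cC'$ and $\mu\in[3]$, choose a good $u$ within $3\alpha$ of $\bx^\mu_1$. By (C2),
\[
\langle\bx^\mu_h,f_h(u)\rangle\ge\langle\bx^\mu_1,f_1(u)\rangle-\gamma\ge1-O(\alpha).
\]
Since $P_h$ is an isometry, it follows that
\begin{equation}\label{all}
d(\bx^\mu_h,P_h\bx^\mu_1)=O(\alpha)\qquad(\bx\in\cC',\ h\in B,\ \mu\in[3]).
\end{equation}

\emph{Step 5: expansion.} Let $|T|\ge n/2$. The list $(x_i(1))_{i\notin T}$ has at most $2^{3n/2}$ values, so it coincides for two distinct words $\bx,\tilde\bx\in\cC'$. By (\ref{all}), $x_i$ and $\tilde x_i$ agree on $B_L$ for all but $O(\alpha)n$ of the positions $i\notin B_LT$. By (C3), $B_LT$ has density at least $1-\theta/2-O(\alpha)$. The same holds for $B_RT$.

For a computable, sufficiently small $\gamma$, Steps 3 and 5 give the two hypotheses of Lemma \ref{lem:T}.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{$\epsilon$-capacities of finite compound channels}\label{sec:cap}
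We now apply Theorem \ref{thm:main} to particular groups. The facts about them that we use are collected in Lemma \ref{lem:groups}.

\subsection{Divergence of the optimal rate}
\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $\epsilon$ be rational. Take $\Gamma=\Lambda=\SL_5(A)$ with $A=\F_5[t]$, so that every finite quotient is admissible. By Lemma \ref{lem:groups}, each finite quotient is obtained from $\SL_5(A/\fa)$, for an ideal $\fa\neq0$, by dividing out a group of scalars $c$ with $c^5=1$. The order of that group of scalars is a power of $5$. Further,
\[
|\SL_5(A/\fa)|=|A/\fa|^{24}\prod_{\mathfrak p\supset\fa}\ \prod_{j=2}^5\big(1-|A/\mathfrak p|^{-j}\big),
\]
where $\mathfrak p$ runs over maximal ideals. By the Euler product for $\F_5[t]$, the double product is at least $\prod_{j=2}^5(1-5^{1-j})>3/4$. Every admissible order thus lies in an interval $[\frac345^k,5^k]$.

The second assertion of Theorem \ref{thm:main} therefore applies to $n=2\cdot5^k$. The first applies to $n=|\SL_5(A/t^kA)|$. Hence $\underline C_\epsilon[\cW']\le R_-<R_+\le\overline C_\epsilon[\cW']$ for all $\cW'$ near $\cW$.

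The irrational case is due to \cite{AW}, and we recall the argument. For $F\subset S$ let $C(F)=\max_P\min_{s\in F}I(P,W_s)$, with $C(\emptyset)=\infty$. For $R\ge0$ let $v(R)$ be the maximum of $\min_s\mu\{F:s\in F\}$ over distributions $\mu$ on $\{F:C(F)>R\}$. This is the value of a rational linear program, so $v(R)\ne1-\epsilon$.

If $v(R)>1-\epsilon$, combine reliable codes for the sets $F$, of sizes $\lfloor\mu(F)2^{nR}\rfloor$. A prefix of length $o(n)$ identifies $F$ in every state of positive capacity. This gives $\underline C_\epsilon\ge R$.

If $v(R)<1-\epsilon$, assign to each codeword of type $P$ the set $\{s:I(P,W_s)>R\}$. Some state $s$ lies in at most a fraction $v(R)$ of these sets. At any fixed rate above $R$, the strong converse for constant composition codes \cite{CK} shows that the other codewords contribute $o(1)$ to the average success probability in state $s$. Hence $\overline C_\epsilon\le R$. One of the two cases holds for each $R$, so the two capacities agree.
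\end{proof}

\subsection{Multi-letter formulas}
A \emph{coloured machine} $\fM$ is a deterministic two-counter machine that never halts, each of whose states is green or red. Its states are $1,\dots,q$, and at time $0$ it is in state $1$ with both counters zero. In one step it reads which counters are zero, changes state, and changes each counter by at most one, keeping it nonnegative. Theorem \ref{thm:formula} will follow from the next lemma.

\begin{lemma}\label{lem:machine}
From $\fM$ one can compute a presentation pair with the following properties.
\begin{enumerate}
\item If $\fM$ is green from some time on, then for all large $n$ there is an admissible group with order in $[(1-o(1))n,n]$.
\item If $\fM$ is red from some time on, then the admissible groups have bounded order.
\end{enumerate}
\end{lemma}

The main step is a corresponding statement about a ring $R_\fM$, in which diagonal $m\times m$ matrices record the run of $\fM$ up to time $m-1$. The generators are $x,y,z,g,h$, their two-sided inverses, an inverse of the integer $q!$, and the \emph{diagonal generators}
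\[
u,\ \tau,\ \tau',\ \nu,\ D,\ \sigma,\ c_j,\ \zeta_j,\ w_j\qquad(j=1,2).
\]
Their number does not depend on $\fM$. We require $z$ to be central and the diagonal generators to commute with $x$. Write $p^+:=y^{-1}py$ for any element $p$, and put $e:=1-(x-1)u$ and $f:=e^+$.

By interpolation over $\Z[1/q!]$, choose polynomials $P_0,P_1,P_2$ on $[q]\times\{0,1\}^2$ that give the next state and the two counter increments. Here a flag equal to $1$ indicates a zero counter. Choose also a polynomial $P_3$ that is $1$ on green and $0$ on red states. The remaining relations are, for $j=1,2$,
\begin{align}
&xy=zyx,\quad gxg^{-1}=x^2,\quad hyh^{-1}=y^2,\quad(x-1)e=0,\label{R1}\\
&e\tau=0,\quad(1-f)(\tau^+-\tau-1)=0,\quad(1-e)(\tau\tau'-1)=0,\label{R2}\\
&\nu^2=\nu,\quad e(D-1)=0,\quad(1-f)(D^+-2D-\nu)=0,\quad fD=0,\label{R3}\\
&\zeta_jc_j=0,\quad\zeta_j+c_jw_j=1,\quad ec_j=0,\quad e(\sigma-1)=0,\quad f(P_3(\sigma)-1)=0,\label{R4}\\
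&(1-f)\big(\sigma^+-P_0(\sigma,\zeta_1,\zeta_2)\big)=0,\quad(1-f)\big(c_j^+-c_j-P_j(\sigma,\zeta_1,\zeta_2)\big)=0.\label{R5}
\end{align}

\begin{lemma}\label{lem:ring}
\begin{enumerate}
\item Let $m>q$ be odd, let $\fM$ be green at time $m-1$, and let $p\le2^{m-1}$ be a prime with $p\equiv1\pmod m$. Then the matrix ring $M_m(\F_p)$ is a quotient of $R_\fM$ generated by $x,y,z$.
\item If $\fM$ is red from some time on, then the finite quotients of $R_\fM$ generated by $x,y,z$ have bounded size.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Index a basis by $0,\dots,m-1$. Let $z\in\F_p$ have order $m$, let $x=\mathrm{diag}(z^i)$, and let $y$ be the cyclic shift $i\mapsto i+1$. These generate $M_m(\F_p)$. As $m$ is odd, $x^2$ and $y^2$ have the same simple spectrum as $x$ and $y$, so $g$ and $h$ exist.

Give $u$ the diagonal entries $u_0=0$ and $u_i=(z^i-1)^{-1}$ for $i>0$. Then $e$ and $f$ project onto the first and last basis vectors. Let $\tau_i=i$, and let $\sigma_i,c_{j,i},\zeta_{j,i}$ be the state, counters and flags at time $i$. Since $p>m>q$, suitable $\tau',w_j$ and $1/q!$ exist. Finally choose a multiple of $p$ in $[2^{m-1},2^m)$. Let $D_i$ be the number formed by its $i+1$ leading binary digits, and let $\nu_i$ be the next digit, with $\nu_{m-1}=0$. All relations hold.

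2. Let $A\ne0$ be such a quotient, and let $O$ be the central subring generated by $z$. Suppose first that $O$ is local, with residue characteristic $p$. Let $z$ have order $m'=mp^k$, where $p\nmid m$. The elements $x^{m'}$ and $y^{m'}$ commute with $x,y,z$, so they are central in $A$. By (\ref{R1}) they equal their own squares. Hence $x^{m'}=y^{m'}=1$.

Choose $N\equiv1\pmod m$ divisible by $p^k$, and put $x_0=x^N$ and $z_0=z^N$. Then $z_0$ has order $m$, also in the residue field of $O$, and $x-x_0$ is nilpotent. The elements
\[
e_i:=\frac1m\sum_{l=0}^{m-1}z_0^{-il}x_0^l\qquad(i\in\Z/m\Z)
\]
are orthogonal idempotents with sum $1$, and they satisfy $x_0e_i=z_0^ie_i$ and $ye_iy^{-1}=e_{i+1}$. In the commutative ring generated by $x,z,u$, the element $x-1$ is nilpotent on $e_0$ and invertible on $1-e_0$. In particular $e=1-(x-1)u$ is invertible on $e_0$. The relation $(x-1)e=0$ now gives $(1-e_0)e=0$ and $xe_0=e_0$. Thus $e=e_0$ and $f=e_{m-1}$.

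If $o\in O$ annihilates one $e_i$, conjugation by $y$ shows that $o=0$. Since $y^m$ commutes with $e_0$, we have $y^me_0=xy^me_0=z^my^me_0$. Hence $z^m=1$, so $m'=m$ and $x=x_0$.

The ring $A$ is spanned over $O$ by the elements $y^le_i$, so $e_iAe_i=Oe_i$. Each diagonal generator commutes with all $e_i$. It therefore has a unique form $\sum_io_ie_i$ with $o_i\in O$, and the operation ${}^+$ replaces $o_i$ by $o_{i+1}$. We can now read the relations entry by entry.
\begin{itemize}
\item By (\ref{R2}), $\tau_i=i$ for $0\le i<m$, and $1,\dots,m-1$ are units in $O$.
\item By (\ref{R3}), each $\nu_i$ is $0$ or $1$, and some positive integer below $2^m$ vanishes in $O$.
\item By (\ref{R4}), (\ref{R5}) and induction, $\sigma_i,c_{j,i},\zeta_{j,i}$ describe the true configuration at time $i<m$. Indeed, a counter value is then zero or a unit, which forces the correct flag. The last relation in (\ref{R4}) shows that $\fM$ is green at time $m-1$.
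\end{itemize}
Thus $m\le m_0$ for a number $m_0$ depending only on $\fM$, and
\begin{equation}\label{bounded}
x^{m_0!}=y^{m_0!}=z^{m_0!}=1,\qquad(2^{m_0})!=0\quad\text{in }A.
\end{equation}
In general, the primitive idempotents of $O$ split $A$ into factors of the kind just treated, so (\ref{bounded}) still holds. As $A$ is additively generated by the monomials $z^iy^jx^l$, its size is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:machine}]
Take $\Gamma=\St_5(\Z\langle x,y,z\rangle)$ and $\Lambda=\St_5(R_\fM)$. Fix once a finite presentation of the Steinberg group of the free ring on all generators of $R_\fM$, extending one of $\Gamma$. A presentation of $\Lambda$ is obtained by adding the relators $X_{12}(p)$ for the defining relations $p=0$ of $R_\fM$. These words can be computed from the Steinberg relations.

1. For $m$ and $p$ as in Lemma \ref{lem:ring}, the group $E_5(M_m(\F_p))=\SL_{5m}(\F_p)$ is admissible. Its order is $p^{25m^2-1}\prod_{j=2}^{5m}(1-p^{-j})$. Given large $n$, choose an odd $m=(1+o(1))(\frac2{25}\log n)^{1/3}$ and put $Y=n^{1/(25m^2-1)}$. Then $\log Y=(\frac12+o(1))m$. By Lemma \ref{lem:SW}, there is a prime $p\equiv1\pmod m$ in $[(1-m^{-3})Y,Y]$. It satisfies $p\le2^{m-1}$, and the order of the group lies in $[(1-o(1))n,n]$.

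2. Let $G$ be admissible and nontrivial. By the Steinberg relations, the set of $p$ for which $X_{ij}(p)$ is trivial in $G$ is an ideal independent of $i,j$. The quotient $A$ of $R_\fM$ by this ideal embeds additively in $G$, so it is finite. We have $G=\St_5(A)/N$, where $N$ contains no $X_{ij}(p)$ with $p\ne0$.

Let $\overline N$ be the image of $N$ in $E_5(A)$, and let $\fa$ be its ideal from Lemma \ref{lem:groups}. For $p\in\fa$ there is a central element $c\in\St_5(A)$ with $X_{12}(p)c\in N$. Taking the commutator with $X_{23}(1)$ gives $X_{13}(p)\in N$, so $p=0$. Hence $\overline N$ is central.

Let $A_0\subset A$ be generated by $x,y,z$. Admissibility gives $E_5(A)=E_5(A_0)\overline N$. Both elementary groups are perfect, so passing to commutator subgroups gives $E_5(A)=E_5(A_0)$. Thus $A=A_0$, and Lemma \ref{lem:ring} leaves finitely many possibilities for $A$. For each, $\St_5(A)$ is perfect and has a central subgroup of finite index, so it is finite by Schur's theorem. This bounds $|G|$.
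\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Given a program for a sequence of colours, one can compute a coloured machine that evaluates the terms in turn and always shows the last one found \cite{Minsky}. Apply Lemma \ref{lem:machine} and Theorem \ref{thm:main} to obtain $\cW,R_-,R_+$. Since $N(n,\epsilon,\cW)$ is nondecreasing in $n$, we have $\underline C_\epsilon[\cW]\ge R_+$ if the sequence is eventually green. If it is eventually red, then $\overline C_\epsilon[\cW]\le R_-$.

Let $R_1<R_2$ divide $[R_-,R_+]$ into thirds. By Kleene's recursion theorem, there is a program that computes its own $\cW,R_-,R_+$ and produces the following sequence. The $l$-th colour is green if $\Psi(\cW,l)<R_1$ and red if $\Psi(\cW,l)>R_2$. Otherwise it repeats the previous colour, starting with red.

Suppose that $\Psi(\cW,l)$ converges to $c$. Then the colour is eventually constant. If it is green, then $c\le R_2<R_+\le\underline C_\epsilon[\cW]$. If it is red, then $c\ge R_1>R_-\ge\overline C_\epsilon[\cW]$.
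\end{proof}

\section{Concluding remarks and future work}
A classical channel can be viewed as a classical-quantum channel with diagonal output states. A measurement then acts as a randomized decoder, so $N(n,\epsilon,\cW)$ is unchanged. Divergence and the absence of a convergent computable formula therefore also occur for compound classical-quantum channels with deterministic encoding, already with one receiver and no secrecy requirement.

The proofs use three features of the model: the error is averaged over messages, the bound $\epsilon$ holds exactly at each blocklength, and the decoder is not told the state. They do not affect the capacity theorems for vanishing error. Theorem \ref{thm:formula} concerns formulas valid for all channel sizes, and we have not determined how few states suffice in either theorem.

Two states already contain a hard problem. Take $\epsilon=1/2$, replace the inner channels by a single channel $V$ with smallest positive entry $p$, and let $Q>6|\cX|/p$. The argument of Proposition \ref{prop:outer} then extracts a zero-error code for $V$. Conversely, such a code can be paired with the words of $[K]^n\setminus[K_0]^n$ as in Lemma \ref{lem:direct}, and no served message is lost. The $\frac12$-capacity of this two-state channel is thus $\log K$ plus Shannon's zero-error capacity of $V$. It would be useful to identify natural classes of channels whose $\epsilon$-capacity at the jumps can still be calculated.

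\appendix
\numberwithin{equation}{section}
\section{Auxiliary results}\label{app:aux}
\begin{lemma}[\cite{Ozawa}]\label{lem:ozawa}
Let $\Gamma=\langle\Sigma\,|\,\cR\rangle$ have property (T), and put $\Delta:=\frac1{4|\Sigma|}\sum_{s\in\Sigma}(2-s-s^{-1})$. There are rationals $\kappa\in(0,1)$ and $r_i>0$, and finitely many $\xi_i\in\mathbb Q[\Gamma]$, with $\Delta^2-\kappa\Delta=\sum_ir_i\xi_i^*\xi_i$.
\end{lemma}
In particular, $\Delta$ has spectrum in $\{0\}\cup[\kappa,1]$ in every unitary representation of $\Gamma$. In the group ring of the free group on $\Sigma$ the identity reads
\begin{equation}\label{sos}
\Delta^2-\kappa\Delta=\sum_ir_i\xi_i^*\xi_i+\sum_lc_l(w_l-w_l'),
\end{equation}
where $c_l\in\mathbb Q$ and each $w_l^{-1}w_l'$ is a product of conjugates of relators and their inverses. Such an identity, with these products, can be found by exhaustive search.

\begin{lemma}[\cite{FKN}]\label{lem:fkn}
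There is an absolute constant $C$ with the following property. If $f:\{\pm1\}^n\to\{\pm1\}$ and $w_1=\sum_i(\E f(U)U_i)^2$ for uniform $U$, then $\Pr[f(U)\ne cU_i]\le C(1-w_1)$ for some $i$ and some sign $c$.
\end{lemma}

\begin{lemma}[\cite{McD}]\label{lem:conc}
Let $U$ be uniform on $\{\pm1\}^n$, and let $\cU$ have measure $\mu>0$. Then $\E\,d(U,\cU)\le\sqrt{\ln(1/\mu)/(2n)}$, and $d(U,\cU)$ exceeds its mean by $t>0$ with probability at most $\exp(-2nt^2)$.
\end{lemma}

\begin{lemma}[Siegel--Walfisz, see \cite{Dav}]\label{lem:SW}
Uniformly for $m\le(\ln Y)^2$, the sum of $\ln p$ over primes $p\le Y$ with $p\equiv1\pmod m$ is $Y/\phi(m)+O(Y\exp(-c\sqrt{\ln Y}))$, where $c>0$ and $\phi$ is Euler's function.
\end{lemma}

The Steinberg group $\St_5(A)$ has generators $X_{ij}(p)$, for $p\in A$ and distinct $i,j\in[5]$. They are additive in $p$, and $[X_{ij}(p),X_{jk}(p')]=X_{ik}(pp')$ for distinct $i,j,k$. Also, $X_{ij}(p)$ and $X_{kl}(p')$ commute if $j\ne k$ and $i\ne l$. The group is perfect and maps onto $E_5(A)$.

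\begin{lemma}\label{lem:groups}
\begin{enumerate}
\item $\SL_5(\F_5[t])=E_5(\F_5[t])$ is finitely presented \cite{RS} and has property (T) \cite{Kazhdan}.
\item If $A$ is a free ring on finitely many generators, then $\St_5(A)$ is finitely presented \cite{KM} and has property (T) \cite{EJ}.
\item Let $A$ be finite or $\F_5[t]$, and let $N$ be normal in $E_5(A)$. There is an ideal $\fa$ such that $N$ is central modulo $\fa$ and contains the normal closure of the elementary matrices with off-diagonal entry in $\fa$ \cite{Bass}. For $A=\F_5[t]$, this normal closure is the kernel of $\SL_5(A)\to\SL_5(A/\fa)$ \cite{BMS}.
\item If $A$ is finite, then the kernel of $\St_5(A)\to E_5(A)$ is central \cite{Tul}.
\end{enumerate}
\end{lemma}

\section{Approximate actions of Kazhdan groups}\label{app:T}
In this appendix we prove Lemma \ref{lem:T}. Steps 1 to 3 are an effective form of the arguments of \cite{Kun,KT}. Steps 4 and 5 determine the order of the resulting group. They label sets by their first element in a random order, as in \cite{Broder}.

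\begin{proof}[Proof of Lemma \ref{lem:T}]
The constants in $O(\cdot)$ can be computed from (\ref{sos}). They do not depend on $\theta,r,\eta,n$ or $\Lambda$. We take $\theta$ small in terms of these constants, and then $\eta$ small in terms of $\theta$, $r$ and $\Lambda$. Write $\lambda_s$ and $\rho_s$ for the permutations given by left and right letters.

\emph{Step 1: smoothing.} Let the free group on $\Sigma$ act on $[n]$ through either $\lambda$ or $\rho$. It acts on real $n\times n$ matrices by permuting rows and columns simultaneously. Use the inner product $\langle Y,Y'\rangle=\frac1n\sum_{i,j}Y_{ij}Y'_{ij}$. Identify a partial bijection of $[n]$ with its $0$--$1$ matrix $P$, and a subset of $[n]$ with the identity map on it. Put
\[
\partial P:=\sum_{s\in\Sigma}\|sP-P\|^2=4|\Sigma|\langle\Delta P,P\rangle,\qquad\delta:=\frac{\theta}{r|B_L|}.
\]
We claim that, for $\eta$ small, there is for each $P$ a partial bijection $P'$ with
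\begin{equation}\label{smooth}
\partial P'\le\delta,\qquad\|P-P'\|^2=O(\partial P+\theta),
\end{equation}
and that $P'$ is a subset if $P$ is.

Let $Y$ be nonnegative with row and column sums at most one. If the actions of two words $w,w'$ differ on at most $\eta'n$ points, then $|\langle(w-w')Y,Y\rangle|\le2\eta'$, because only the rows and columns of those points contribute. Hence (\ref{sos}) gives
\[
\langle\Delta^2Y,Y\rangle\ge\kappa\langle\Delta Y,Y\rangle-O(\eta).
\]
This applies to $Y_k:=(1-\Delta)^kP$, which is a convex combination of partial bijections. Put $\omega_k:=\langle\Delta Y_k,Y_k\rangle$. As $0\le\Delta\le1$, we have $\omega_0\le1$ and
\[
\omega_{k+1}\le\omega_k-\langle\Delta^2Y_k,Y_k\rangle\le(1-\kappa)\omega_k+O(\eta).
\]
So $\omega_k\le(1-\kappa)^k\omega_0+O(\eta)$. The inequality $(1-t^k)^2\le2(1-t)\sum_{l<k}t^{2l}$ on $[0,1]$ then gives
\[
\|P-Y_k\|^2\le2\sum_{l<k}\omega_l=O(\partial P+k\eta).
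\]
Let $P'$ indicate the entries of $Y_k$ above a threshold drawn uniformly from $(\frac12,\frac34)$. This is a partial bijection, diagonal if $P$ is, and $|P-P'|\le4|P-Y_k|$ entrywise. At most $2n$ entries exceed $\frac12$ in $Y_k$ or $sY_k$. By the Cauchy--Schwarz inequality,
\[
\E\|sP'-P'\|^2\le4\sqrt2\,\|sY_k-Y_k\|=O(\sqrt{\omega_k}).
\]
Choosing first $k$, then $\eta$, and then a suitable threshold proves (\ref{smooth}).

\emph{Step 2: expansion.} Apply (\ref{smooth}) to a set $T$, obtaining $T'$. Passing from $T'$ or its complement to the $r$-neighbourhood adds at most $r|B_L|\delta n=\theta n$ points. By the second hypothesis, the larger of these two sets has density at least $1-2\theta$. Thus, for either action,
\begin{equation}\label{exp}
\min\{|T|,n-|T|\}=O(\theta+\partial T)\,n.
\end{equation}
For a labelling $\xi$ of $[n]$, let $\partial\xi$ be the sum over $s\in\Sigma$ of the density of $\{i:\xi(si)\ne\xi(i)\}$. Then
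\begin{equation}\label{label}
\text{the largest class of $\xi$ has density at least }1-O(\theta+\partial\xi).
\end{equation}
To see this, apply (\ref{exp}) to the largest class if its density is at least $1/3$. Otherwise apply it to a union of classes with density in $[1/3,2/3]$.

\emph{Step 3: a finite group.} For a permutation $\phi$ of $[n]$ put $\df\phi:=\sum_{s\in\Sigma}d(\phi\lambda_s,\lambda_s\phi)$. This is $\frac12\partial\phi$ for the action $\lambda$. It is subadditive under composition and invariant under inversion. Applying (\ref{exp}) to the set where $\phi$ and $\psi$ agree gives
\begin{equation}\label{gap}
\min\{d(\phi,\psi),1-d(\phi,\psi)\}=O(\theta+\df\phi+\df\psi).
\end{equation}
Apply (\ref{smooth}) to $\phi$. The domain $T$ of $P'$ satisfies $\partial T\le\partial P'\le\theta$. If $\df\phi$ and $\theta$ are below a suitable constant, then $T$ has density at least $1/2$, and hence $1-O(\theta)$ by (\ref{exp}). Extending $P'$ to a permutation $\phi'$, we obtain
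\begin{equation}\label{improve}
\df\phi'\le C_1\theta,\qquad d(\phi,\phi')=O(\theta+\df\phi),
\end{equation}
with a constant $C_1$ independent of $\phi$ and $\theta$.

Let $\Omega$ be the set of permutations with $\df\phi\le C_1\theta$. By (\ref{gap}), two elements of $\Omega$ at distance below $1/2$ are at distance $O(\theta)$. For small $\theta$ this is therefore an equivalence relation. Let $H$ be the finite set of classes. Define $[\phi][\psi]$ as the class of the improvement (\ref{improve}) of $\phi\psi$. Different choices, and the two bracketings of a triple product, give permutations within $O(\theta)$ of each other. So $H$ is a group, with identity $[\mathrm{id}]$ and $[\phi]^{-1}=[\phi^{-1}]$.

For small $\eta$, the right letters and all subwords of the words in $\cR'$ act by elements of $\Omega$. The words in $\cR'$ act within $\eta$ of the identity. Hence $t\mapsto[\rho_t]$ defines a homomorphism $\Lambda\to H$. Let $G\subset H$ be generated by the image of $\Sigma$. Fix a representative $\phi_h$ of each $h\in H$.

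\emph{Step 4: the upper bound.} Let $J$ be a subgroup of $H$, and put $J(i):=\{\phi_h(i):h\in J\}$. We claim that
\begin{equation}\label{orbit}
\frac1n\sum_i|J(i)|\ge(1-O(\theta))|J|.
\end{equation}
Choose $g\in J$ and a linear order on $J$ uniformly and independently. Let $\xi(i)$ be the first $h$ with $\phi_h(i)=\phi_g(i)$. For each fixed $i$, the label $\xi(i)$ is uniform on $J$.

Call $h$ bad for $(i,s)$ if $\phi_h(\lambda_si)\ne\lambda_s\phi_h(i)$. If none of $g,\xi(i),\xi(\lambda_si)$ is bad, then each of the two labels is eligible at both points, so $\xi(i)=\xi(\lambda_si)$. Hence $\E\,\partial\xi\le3C_1\theta$ for the action $\lambda$. By (\ref{gap}), every class with a label other than $g$ has density $O(\theta)$. By (\ref{label}), the class labelled $g$ thus has expected density $1-O(\theta)$. Since $\Pr[\xi(i)=g]=|J(i)|/|J|$, this proves (\ref{orbit}). For $J=H$ we obtain $|H|\le(1+O(\theta))n$.

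\emph{Step 5: the lower bound.} Choose a uniform linear order on $[n]$, and now let $\xi(i)$ be the first element of $G(i)$. For $s\in\Sigma$,
\[
\Pr[\xi(i)\ne\xi(\rho_si)]=\frac{|G(i)\,\triangle\,G(\rho_si)|}{|G(i)\cup G(\rho_si)|}.
\]
As $d(\phi_g\rho_s,\phi_{g[\rho_s]})=O(\theta)$ for each $g\in G$, the numerator has average $O(\theta)|G|$ over $i$. By (\ref{orbit}), the denominator is at least $|G|/2$ for all but $O(\theta)n$ points. So $\E\,\partial\xi=O(\theta)$ for the action $\rho$. The class with label $j$ is contained in $\{\phi_g^{-1}(j):g\in G\}$ and has at most $|G|$ elements. By (\ref{label}), $|G|\ge(1-O(\theta))n$.

For small $\theta$ we conclude that $0.9n\le|G|\le|H|\le1.1n$. The index of $G$ in $H$ is less than two, so $G=H$. This group is an admissible quotient of $\Lambda$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{A68} R. Ahlswede, Certain results in coding theory for compound channels, Proc. Colloq. Information Theory (Debrecen, 1967), 1968.
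\bibitem{A06} R. Ahlswede, On concepts of performance parameters for channels, Lecture Notes in Comput. Sci. 4123, 2006.
\bibitem{AW} R. Ahlswede, J. Wolfowitz, The structure of capacity functions for compound channels, Lecture Notes in Math. 89 (1969), 12--54.
\bibitem{AT} V. Alekseev, A. Thom, On non-isomorphic universal sofic groups, arXiv:2406.06741.
\bibitem{ABNNR} N. Alon, J. Bruck, J. Naor, M. Naor, R. Roth, Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs, IEEE Trans. Inf. Theory 38 (1992).
\bibitem{Bass} H. Bass, $K$-theory and stable algebra, Publ. Math. IH\'ES 22 (1964).
\bibitem{BMS} H. Bass, J. Milnor, J.-P. Serre, Solution of the congruence subgroup problem for $\SL_n$ ($n\ge3$) and $\mathrm{Sp}_{2n}$ ($n\ge2$), Publ. Math. IH\'ES 33 (1967).
\bibitem{BJS} H. Boche, G. Jan\ss en, S. Saeedinaeeni, Universal superposition codes: capacity regions of compound quantum broadcast channel with confidential messages, J. Math. Phys. 61 (2020), 042204.
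\bibitem{BSP} H. Boche, R. F. Schaefer, H. V. Poor, On the $\epsilon$-capacity of finite compound channels with applications to the strong converse and second order coding rate, Proc. CISS, 2020.
\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky, T. Vidick, The Aldous--Lyons conjecture I: subgroup tests, arXiv:2408.00110.
\bibitem{Broder} A. Broder, On the resemblance and containment of documents, Proc. Compression and Complexity of Sequences, 1997.
\bibitem{CK} I. Csisz\'ar, J. K\"orner, \emph{Information Theory}, 2nd ed., Cambridge University Press, 2011.
\bibitem{Dav} H. Davenport, \emph{Multiplicative Number Theory}, 3rd ed., Springer, 2000.
\bibitem{EJ} M. Ershov, A. Jaikin-Zapirain, Property (T) for noncommutative universal lattices, Invent. Math. 179 (2010).
\bibitem{FKN} E. Friedgut, G. Kalai, A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, Adv. Appl. Math. 29 (2002).
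\bibitem{Kazhdan} D. Kazhdan, Connection of the dual space of a group with the structure of its closed subgroups, Funct. Anal. Appl. 1 (1967).
\bibitem{KM} S. Krsti\'c, J. McCool, Presenting $\mathrm{GL}_n(k\langle T\rangle)$, J. Pure Appl. Algebra 141 (1999).
\bibitem{Kun} G. Kun, On sofic approximations of property (T) groups, arXiv:1606.04471.
\bibitem{KT} G. Kun, A. Thom, Inapproximability of actions and Kazhdan's property (T), arXiv:1901.03963.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, Surveys in Combinatorics, 1989.
\bibitem{Minsky} M. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.
\bibitem{Ozawa} N. Ozawa, Noncommutative real algebraic geometry of Kazhdan's property (T), J. Inst. Math. Jussieu 15 (2016).
\bibitem{RS} U. Rehmann, C. Soul\'e, Finitely presented groups of matrices, Lecture Notes in Math. 551, 1976.
\bibitem{Tul} M. S. Tulenbaev, The Schur multiplier of the group of elementary matrices of finite order, Zap. Nauchn. Sem. LOMI 86 (1979).
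\bibitem{Q} The uncomputability of quantum capacity, arXiv:2612.19998.
\end{thebibliography}
\end{document}
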